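\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumitem,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title[Nonsmooth Convex Optimization with a Perturbed Matrix]
{Local Error Bounds and Linear Convergence for Nonsmooth Convex Optimization
under Gaussian Perturbation of the Matrix Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of $f(Bx)+h(x)$, where $f$ and $h$ are arbitrary proper closed convex functions and $B$ is an arbitrary $m\times n$ matrix plus independent $\mathcal N(0,\sigma^2)$ entries. The functions are not perturbed. We prove that, almost surely, a primal-dual solution with $\ip{Bx^*}{y^*}\ne0$ is unique and satisfies a local Lipschitz error bound. With probability $1-\delta$, the constant in this bound, in relative terms, is $\mathcal O(\sqrt{m+n+\log(1/\delta)}/(\sigma\delta))$ times two explicit factors: the inverse of the normalized size of $\ip{Bx^*}{y^*}$, and the logarithm of a prescribed bound on the imbalance between $\|x^*\|$ and $\|y^*\|$. The order $\sqrt{m+n}/(\sigma\delta)$ is attained. A variant needs only $x^*,y^*\neq0$ when the primal or dual domain lies in a hyperplane that misses the origin. Under these conditions, a restarted accelerated smoothing method converges linearly after an explicitly bounded transient. For Lipschitz $f$ it also keeps the global $\mathcal O(1/k)$ rate. We assume no sharpness, strong convexity, polyhedrality or strict complementarity. Applications include nonsmooth regression with a Gaussian design and conic programs with a nonzero optimal value.
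\end{abstract}

\maketitle

\section{Introduction}

Robust regression, low-rank estimation and semidefinite programming all lead to objectives with two nonsmooth terms. First-order methods solve such problems at the worst-case rate $\mathcal O(1/k)$ \cite{Nes,CP,TD}. On test instances they often end up converging linearly.

\textbf{Motivating example.} Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani \cite{RGM} couple the smoothing parameter of Nesterov's technique with its momentum, and they report a sublinear phase followed by a linear one. Their first benchmark is
\begin{equation}\label{eq:reg}
\min_{x\in\R^n}\ \|Bx-b\|_i+\lambda\|x\|_1,\qquad i\in\{1,2\},
\end{equation}
with a Gaussian matrix $B$ and noisy observations $b$. Their explanation of the linear phase assumes that the smoothed term is locally strongly convex with an arbitrarily large modulus. This is restrictive. For $i=1$, if fewer than $n$ residuals vanish at the solution, the first term is locally affine along a line. We show that the randomness of $B$ can take the place of such an assumption, whatever the two convex terms are.

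We consider the problem class
\begin{equation}\label{eq:main}
\min_{x\in\R^n}F(x):=f(Bx)+h(x),\qquad B=\bar B+\sigma G .
\end{equation}
Here $f$ and $h$ are fixed proper closed convex functions, $\bar B\in\R^{m\times n}$ is fixed, $\sigma>0$, and $G$ has independent standard Gaussian entries. This is a smoothed model in the sense of Spielman and Teng \cite{ST}, and $\bar B=0$ gives the Gaussian designs of statistics.

Restarted methods converge linearly under sharpness or an error bound \cite{RG,AHLL,Fer}. Such bounds hold for linear programs, possibly with exponentially large constants. For conic programs they hold locally under regularity conditions on the solution \cite{Jia,DLY}. Regularity is known to be generic in several senses \cite{Mig,AHO,DIL}, but those results do not bound the constants.

The closest work to ours is that of Anagnostides and Sandholm \cite{AS}. They perturb only the payoff matrix of a zero-sum game and obtain a polynomial error bound. Xiong \cite{Xio} gives polynomial iteration bounds for random linear programs with a planted solution. Both analyses work with the optimal basis, so they are specific to polyhedral problems. Cortild and Cartis \cite{CC} study the smoothed complexity of gradient and Newton-type methods for smooth objectives. Table~\ref{tab} places our result among those for nonsmooth problems.

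\begin{table}[h]
\centering\small
\caption{Guarantees of linear convergence for nonsmooth convex problems.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Problem class & Source of the rate & Size of the constant\\
\midrule
\cite{RGM} & two convex terms & unbounded local curvature & instance dependent\\
\cite{AHLL} & linear programs & Hoffman bound & may be exponential\\
\cite{Jia,DLY} & conic programs & regular solution & instance dependent\\
\cite{AS} & matrix games & perturbed matrix & polynomial\\
\cite{Xio} & planted linear programs & random data & polynomial\\
\midrule
Theorems~\ref{thm:eb}--\ref{thm:linear} & any convex $f,h$, with an & perturbed matrix & polynomial in $m,n,1/\sigma$\\
 & admissible solution & & and $1/\delta,\vartheta,\Lambda$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=8mm,itemsep=1mm]
\item \textbf{An error bound from matrix noise.} Suppose that $\|x^*\|/\|y^*\|\in[1/\Lambda,\Lambda]$ and that $|\ip{Bx^*}{y^*}|$ is at least $(\|B\|+\sigma)\|x^*\|\|y^*\|/\vartheta$. Outside an event of probability $\delta$, a small relative residual $\beta$ then implies a relative error of at most
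\[
\mathcal O\Big(\vartheta\log(2\Lambda)\,\frac{\sqrt{m+n+\log(1/\delta)}}{\sigma\delta}\Big)\,\beta
\]
(Theorem~\ref{thm:eb}). Definition~\ref{def:adm} gives two alternatives to the condition on $\ip{Bx^*}{y^*}$. The order $\sqrt{m+n}/(\sigma\delta)$ is attained (Remark~\ref{rem:sharp}).
\item \textbf{Global sublinear and local linear convergence.} For Lipschitz $f$, accelerated smoothing with restarts has the rate $\mathcal O(1/k)$ for every matrix (Theorem~\ref{thm:global}). Under the conditions of (i) it converges linearly, with explicit bounds on the rate and the transient (Theorem~\ref{thm:linear}). The method does not need to know $\sigma$, $\delta$, $\vartheta$ or $\Lambda$.
\item \textbf{Non-polyhedral applications.} We obtain almost sure linear convergence for \eqref{eq:reg} with Gaussian design and noise. We also obtain it for conic programs with a perturbed constraint matrix that have a primal-dual solution of nonzero value (Section~\ref{sec:app}).
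\end{enumerate}

\textbf{A hidden monotonicity.} Noise in $B$ enters the optimality conditions multiplied by the unknown solution, and the optimal value is in general neither convex nor concave in $B$. However, when a single row $p^\top B$ varies, the ratio $-x^*/\ip{y^*}{p}$ is a \emph{monotone} function of that row wherever the denominator is positive (Lemma~\ref{lem:mono}). This fact plays the role that the optimal basis plays for linear programs.

\textbf{Roadmap.} Section~\ref{sec:sota} recalls smoothing and error bounds. Section~\ref{sec:alg} contains the algorithm and the main results, Section~\ref{sec:proofs} the technical proofs, and Section~\ref{sec:app} the applications.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $f^*$ for the Fenchel conjugate, and $\prox_h(x)=\arg\min_u h(u)+\frac12\|u-x\|^2$. For $z=(x,y)$, set
\[
\Lag_B(x,y)=h(x)+\ip{Bx}{y}-f^*(y),\qquad
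\A(z)=\big(\partial h(x)+B^\top y\big)\times\big(\partial f^*(y)-Bx\big).
\]
We drop the subscript of $\Lag_B$ when it is clear. A \emph{solution} is a saddle point of $\Lag_B$, or equivalently a zero of the maximal monotone operator $\A$. A \emph{residual} of $z$ is any $r=(r_x,r_y)\in\A(z)$. A set $\Gamma\subset\R^n\times\R^n$ is monotone if $\ip{\xi-\xi'}{S-S'}\ge0$ for all $(\xi,S),(\xi',S')\in\Gamma$. A \emph{continuum} is a nonempty compact connected set. The density of $\mathcal N(0,s^2I)$ is $\gamma_s$, and $\gamma=\gamma_1$.

\section{State of the Art on Smoothing and Error Bounds}\label{sec:sota}

\subsection{Smoothing with a center}
Nesterov's technique \cite{Nes} replaces $f$ by
\[
f_\mu(v;\hat y)=\max_y\ \ip{v}{y}-f^*(y)-\frac\mu2\|y-\hat y\|^2 .
\]
The gradient of this function is $\prox_{f^*/\mu}(\hat y+v/\mu)$, which Moreau's identity reduces to a proximal step on $f$. Tran-Dinh \cite{TD} obtains the rate $\mathcal O(1/k)$ by decreasing $\mu$ like $1/k$ within an accelerated method. Tran-Dinh, Fercoq and Cevher \cite{TFC} restart such a method and move the center $\hat y$.

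\subsection{Error bounds}
Restarts give linear convergence when $\|z-z^*\|\le K\|r\|$ for small residuals $r\in\A(z)$, at a cost of about $\|B\|K$ iterations per digit; see \cite{AHLL,Fer}. The difficulty is to bound $K$. For a square linear system $K=\|B^{-1}\|$, and Sankar, Spielman and Teng \cite{SST} prove that
\begin{equation}\label{eq:sst}
\mathbb P\big(\|(\bar B+\sigma G)^{-1}\|\ge 2.35\sqrt n/(\sigma\delta)\big)\le\delta .
\end{equation}
We seek a bound of the same order for arbitrary convex $f$ and $h$.

\section{Proposed Algorithm and Convergence Analysis}\label{sec:alg}

\subsection{Algorithm and main results}
Algorithm~\ref{alg} combines the ideas of \cite{TD,TFC} with a computable restart test. Its inner loop is an accelerated proximal gradient method, since $\tilde x_{k+1}=x_k+\frac{k-1}{k+1}(x_k-x_{k-1})$. The smoothing parameter is proportional to the momentum weight $1/k$. The deterministic analysis follows familiar lines \cite{AHLL,Fer}; the new ingredient is Theorem~\ref{thm:eb}.

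\begin{algorithm}[h]
\caption{Accelerated smoothing with restarts}\label{alg}
\begin{algorithmic}
\State Input: $\hat z_0=(\hat x_0,\hat y_0)$, a positive number $\ell\ge\|B\|$, and any $\rho_0>0$.
\For{stage $j=0,1,\dots$}
\State $\rho_j=2^{-j}\rho_0$, \quad $x_0=v_0=\hat x_j$
\For{$k=1,2,\dots$}
\State $\mu_k=\ell/k$, \quad $\zeta_k=\mu_k/\ell^2$, \quad $\tilde x_k=(1-\frac1k)x_{k-1}+\frac1k v_{k-1}$
\State $y_k=\nabla f_{\mu_k}(B\tilde x_k;\hat y_j)$, \quad $x_k=\prox_{\zeta_kh}(\tilde x_k-\zeta_kB^\top y_k)$
\State $v_k=kx_k-(k-1)x_{k-1}$, \quad $y_k^+=y_k+B(v_k-v_{k-1})/\ell$, \quad $z_k^+=(v_k,y_k^+)$
\State leave the inner loop if $\ell\|z_k^+-\hat z_j\|\le k\rho_j$
\EndFor
\State $\hat z_{j+1}=(x_k,\bar y_k)$, where $\bar y_k=\frac1k\sum_{i=1}^ky_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Gap within a stage]\label{lem:gap}
In stage $j$, for all $k\ge1$ and $z=(x,y)\in\dom h\times\dom f^*$,
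\[
\Lag(x_k,y)-\Lag(x,\bar y_k)\le\frac{\ell}{2k}\big(\|z-\hat z_j\|^2-\|z-z_k^+\|^2\big).
\]
\end{lemma}

The proof is in Section~\ref{sec:proofs}. Let $T_J$ be the total number of iterations in stages $0,\dots,J$.

\begin{theorem}[Global sublinear convergence]\label{thm:global}
Let $B$ be any matrix for which a solution $z^*$ exists. Put $R_j=\|\hat z_j-z^*\|$ and $R=R_0+2\rho_0/\ell$. Then $R_j\le R$, stage $j$ has at most $1+2\ell R_j/\rho_j$ iterations, and
\begin{equation}\label{eq:stagegap}
\Lag(\hat x_{j+1},y)-\Lag(x,\hat y_{j+1})\le\rho_j\big(\|z-z^*\|+R_j\big)
\qquad\forall z\in\dom h\times\dom f^*.
\end{equation}
In particular, $T_J\le J+1+4\ell R/\rho_J$. If $f$ is $L_f$-Lipschitz, then $F(\hat x_{J+1})-F(x^*)\le(R+2L_f)\rho_J$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gap} with $z=z^*$ gives $\|z_k^+-z^*\|\le R_j$. Hence $\|z_k^+-\hat z_j\|\le2R_j$, which bounds the length of the stage. The average of $z_1^+,\dots,z_k^+$ is $(x_k,\bar y_k+B(v_k-v_0)/(k\ell))$. When the stage ends, $\|v_k-v_0\|/k\le\rho_j/\ell$, so $R_{j+1}\le R_j+\rho_j/\ell$ and $R_j\le R$.

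The right-hand side in Lemma~\ref{lem:gap} equals $\frac\ell k\ip{z_k^+-\hat z_j}{z-\frac12(z_k^++\hat z_j)}$, which gives \eqref{eq:stagegap}. For the last claim, take $x=x^*$ and $y\in\partial f(B\hat x_{J+1})$, and note that $\|y-y^*\|\le2L_f$.
\end{proof}

Noise in $B$ acts through $Gx^*$ and $G^\top y^*$, so the solution must stay away from zero in some sense. Any one of three conditions is enough.

\begin{definition}[Admissible solution]\label{def:adm}
Let $\vartheta,\Lambda\ge1$. A solution $z^*=(x^*,y^*)$ is \emph{$(\vartheta,\Lambda)$-admissible} if $x^*\ne0$, $y^*\ne0$, $1/\Lambda\le\|x^*\|/\|y^*\|\le\Lambda$, and at least one of the following holds:
\begin{enumerate}[label=(\alph*),leftmargin=9mm]
\item $|\ip{Bx^*}{y^*}|\ge(\|B\|+\sigma)\|x^*\|\|y^*\|/\vartheta$;
\item the affine hull of $\dom h$ is at distance at least $\|x^*\|/\vartheta$ from the origin;
\item the affine hull of $\dom f^*$ is at distance at least $\|y^*\|/\vartheta$ from the origin.
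\end{enumerate}
It is \emph{admissible} if this holds for some $\vartheta$ and $\Lambda$.
\end{definition}

In particular, every solution with $\ip{Bx^*}{y^*}\ne0$ is admissible. The definition involves no curvature or growth of $f$ and $h$.

\begin{theorem}[Error bound from matrix noise]\label{thm:eb}
There is an absolute constant $C$ with the following property. Consider \eqref{eq:main}, fix $\delta\in(0,1)$ and $\Lambda\ge1$, and put
\[
g=2\sqrt{m+n+\log(2/\delta)},\qquad \kappa=\frac{C\,g\log(2\Lambda)}{\sigma\delta}.
\]
With probability at least $1-\delta$, the following holds for every $\vartheta\ge1$ and every $(\vartheta,\Lambda)$-admissible solution $z^*$. If $r\in\A(x,y)$ and
\[
\beta:=\max\Big\{\frac{\|r_x\|}{\|y^*\|},\frac{\|r_y\|}{\|x^*\|}\Big\}\le\frac1{\kappa(g+\vartheta)},
\]
then
\begin{equation}\label{eq:eb}
\max\Big\{\frac{\|x-x^*\|}{\|x^*\|},\frac{\|y-y^*\|}{\|y^*\|}\Big\}\le\vartheta\kappa\beta .
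\end{equation}
In particular, $z^*$ is the only solution.
\end{theorem}

We defer the proof to Section~\ref{sec:proofs} and first derive its consequence for the algorithm.

\begin{theorem}[Local linear convergence]\label{thm:linear}
On the event of Theorem~\ref{thm:eb}, let $z^*$ be a $(\vartheta,\Lambda)$-admissible solution, and put
\[
K=2\Lambda\vartheta\kappa,\qquad
\bar\rho=\frac{\min\{\|x^*\|,\|y^*\|\}}{\kappa(g+\vartheta)},\qquad
\underline\rho=\min\{\rho_0,\bar\rho/10\}.
\]
Then, for every $J\ge0$,
\[
\|\hat z_J-z^*\|\le(25K+R/\underline\rho)\,\rho_0\,2^{-J},
\qquad
T_J\le 6\ell R/\underline\rho+(1+50\ell K)(J+1).
\]
Moreover, almost surely, Algorithm~\ref{alg} converges linearly whenever \eqref{eq:main} has an admissible solution.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:eb} gives
\begin{equation}\label{eq:abs}
r\in\A(z),\ \|r\|\le\bar\rho\quad\Longrightarrow\quad\|z-z^*\|\le K\|r\| .
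\end{equation}
Let $j_0$ be the first index with $5\rho_{j_0}\le\bar\rho$, so that $\rho_{j_0}\ge\underline\rho$. We claim that
\begin{equation}\label{eq:rec}
R_{j+1}\le\tfrac{25}4K\rho_j+\tfrac14R_j\qquad(j\ge j_0).
\end{equation}
We may assume that $Q:=R_j+R_{j+1}>0$. Put $t=Q/(25\rho_j)$ and $z=(I+t\A)^{-1}\hat z_{j+1}$. Then $r=(\hat z_{j+1}-z)/t\in\A(z)$ and $\|z-z^*\|\le R_{j+1}$. The subgradient inequalities and \eqref{eq:stagegap} give
\[
t\|r\|^2=\ip{r}{\hat z_{j+1}-z}\le\Lag(\hat x_{j+1},y)-\Lag(x,\hat y_{j+1})\le\rho_jQ .
\]
Thus $\|r\|\le5\rho_j$ and $\|\hat z_{j+1}-z\|\le Q/5$. By \eqref{eq:abs}, $R_{j+1}\le5K\rho_j+Q/5$, which is \eqref{eq:rec}.

Put $a_j=R_j/\rho_j$. For $j\le j_0$ we have $a_j\le2^{j-j_0}R/\underline\rho$. For $j>j_0$, \eqref{eq:rec} gives $a_j\le25K+2^{j_0-j}R/\underline\rho$. This proves the first bound. It also gives $\sum_{j\le J}a_j\le3R/\underline\rho+25KJ$, and Theorem~\ref{thm:global} yields the second bound. For the last claim, let $\delta\to0$ for each integer $\Lambda$.
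\end{proof}

For example, let $\bar B=0$, $d=m+n$, $\ell=\|B\|$ and $\rho_0\asymp\ell R_0$. Suppose that $\vartheta$, $\Lambda$, $1/\delta$ and $R/\|z^*\|$ are bounded by constants. Then $\ell\kappa=\mathcal O(d)$, and $J$ stages take $\mathcal O(d^{3/2}+dJ)$ iterations, whatever $f$ and $h$ are.

\begin{remark}[The order of $\kappa$ is attained]\label{rem:sharp}
Take $m=1$, $\bar B=0$, $f(v)=v$, and let $h$ be the indicator of $[-n^{-1/2},n^{-1/2}]^n$. Then $y^*=1$ and $x_i^*=-\operatorname{sign}(G_i)/\sqrt n$, so $\Lambda=1$. Condition (a) holds with $\vartheta=\sqrt n(\|G\|+1)/\sum_i|G_i|$, which is at most $2$ with probability tending to one as $n\to\infty$. Flipping the sign of $x_i^*$ gives a point with error $2/\sqrt n$ and residual $(\sigma G_ie_i,0)$. With probability at least $\delta/3$, some $|G_i|$ is at most $\delta/n$. Then $\beta\le\sigma\delta/n$, and the ratio of the error to $\beta$ is at least $2\sqrt n/(\sigma\delta)$.
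\end{remark}

\begin{remark}[Both components must be nonzero]
If $f=0$ and $h(x)=\|x-a\|^4$, then $y^*=0$, and there is no Lipschitz error bound for any $B$. Exchanging the primal and the dual gives an example with $x^*=0$.
\end{remark}

\subsection{Further discussion, limitations, and future directions}\mbox{}

\textbf{Relation to prior techniques.} Testing a random direction and resampling one row is the strategy behind \eqref{eq:sst} in \cite{SST}. Minty's parametrization is the classical tool for the almost-everywhere regularity of monotone maps \cite{Mig,AA}. The use of the maximal ergodic theorem to control dependence on the dimension goes back to Stein and Str\"omberg \cite{SS}. The steps that are specific to matrix noise are Lemmas~\ref{lem:mono}, \ref{lem:probes} and~\ref{lem:det}.

\textbf{Limitations.} The guarantees concern the perturbed problem, and the perturbation is dense. Theorem~\ref{thm:eb} does not depend on an algorithm, but Theorem~\ref{thm:linear} uses restarts and a moving center. We make no claim about the restart-free method of \cite{RGM} or about the $\mathcal O(1/k^2)$ transient observed there.

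\textbf{Future directions.} We do not know whether the linear dependence on $\vartheta$ is necessary. We also do not know whether the factor $g$ can be removed from the range of $\beta$, which would eliminate the term $d^{3/2}$ above.

\section{Technical proofs}\label{sec:proofs}

We use four standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=11mm,itemsep=1mm]
\item\label{F1} For every monotone $\Gamma\subset\R^n\times\R^n$ there is a $1$-Lipschitz map $\mathcal J:\R^n\to\R^n$ with $\ip{\mathcal J(u)-\xi'}{u-\mathcal J(u)-S}\ge0$ for all $u$ and all $(\xi',S)\in\Gamma$. It is the resolvent of a maximal monotone extension \cite[Chapters 20--23]{BC}.
\item\label{F2} Let $P$ be a Markov operator that preserves a probability measure, and let $\varphi\ge0$. Then the set where $\sup_N\frac1N\sum_{i=0}^{N-1}P^i\varphi>\alpha$ has measure at most $\|\varphi\|_{L^1}/\alpha$ (Hopf's maximal inequality \cite[Chapter 1]{Kre}).
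\item\label{F3} If $U$ is a nonempty, proper, relatively open subset of a continuum, then every component of $\overline U$ meets $\overline U\setminus U$ \cite[Theorem 5.4]{Nad}.
\item\label{F4} $\mathbb P(\|G\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ \cite{DS}. Hence $\mathbb P(\|G\|>g)\le\delta/2$.
\end{enumerate}

\subsection{Perturbing one row}

\begin{lemma}[Projective monotonicity]\label{lem:mono}
For every matrix $B_0$ and every $p\in\R^m$, the set
\[
\big\{(\xi,-x/\ip{y}{p}):\ (x,y)\text{ is a solution for the matrix }B_0+\sigma p\xi^\top,\ \ip{y}{p}>0\big\}
\]
is monotone.
\end{lemma}

\begin{proof}
Let $(x,y)$ and $(x',y')$ be solutions for $B_1=B_0+\sigma p\xi^\top$ and $B_2=B_0+\sigma p\xi'^\top$. The saddle inequalities give $\Lag_{B_1}(x,y')\le\Lag_{B_1}(x',y)$ and $\Lag_{B_2}(x',y)\le\Lag_{B_2}(x,y')$. When we add them, $h$ and $f^*$ cancel, and we are left with
\[
\ip{y}{p}\ip{\xi'-\xi}{x'}\le\ip{y'}{p}\ip{\xi'-\xi}{x}.
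\]
Divide by $\ip{y}{p}\ip{y'}{p}>0$.
\end{proof}

Next we show that a monotone set is rarely steep near a Gaussian point. Let $g\ge2$ and $M>0$. A continuum $N\subset\R^n\times\R^n$ is \emph{$M$-steep at $\xi$} if $\|\xi\|\le g$ and, for some $\rho\in(0,1/g]$,
\begin{equation}\label{eq:steep}
\|\xi'-\xi\|\le\rho,\qquad\|S\|\le1,\qquad|\ip{\xi}{S}|\le1\qquad\text{for all }(\xi',S)\in N,
\end{equation}
while two points of $N$ have second components at distance at least $M\rho$.

\begin{lemma}[Steep points are rare]\label{lem:steep}
Let $\Gamma$ be monotone. The set of points $\xi$ at which some continuum $N\subset\Gamma$ is $M$-steep has standard Gaussian outer measure at most $C_0/M$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Take $\mathcal J$ from \ref{F1}. For $t>0$ put $c=e^{-t}$, $s=\sqrt{1-c^2}$, and
\[
\varphi_t(\xi)=\frac1{\gamma(\xi)}\int\gamma_s\big(\xi-c\mathcal J(u)\big)\gamma(u)\,du .
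\]
This is the density, relative to $\gamma$, of the Ornstein--Uhlenbeck process at time $t$ when started from $\mathcal J(u)$ with $u\sim\gamma$. The semigroup $P_t$ of this process is reversible for $\gamma$. Hence $P_{t'}\varphi_t=\varphi_{t+t'}$ and $\int\varphi_t\gamma=1$.

Let $N\subset\Gamma$ be $M$-steep at $\xi$ with parameter $\rho$, and let $t\in[\rho^2,2\rho^2]$. Since $t\le1/2$, we have $c^2\ge1/e$ and $\rho\le s\le2\rho$. Fix $(\xi',S)\in N$ and put $v=u-\mathcal J(u)-S$. By \ref{F1},
\begin{align*}
\|\xi+cS-cu\|^2
&=\|\xi-c\mathcal J(u)\|^2+2c^2\ip{\mathcal J(u)-\xi'}{v}+2c\ip{c\xi'-\xi}{v}+c^2\|v\|^2\\
&\ge\|\xi-c\mathcal J(u)\|^2-\|c\xi'-\xi\|^2 .
\end{align*}
Here $\|c\xi'-\xi\|\le\rho+tg\le3\rho\le3s$. We now use the identity $\gamma_s(a-cu)\gamma(u)=\gamma(a)\gamma_s(u-ca)$ with $a=\xi+cS$. By \eqref{eq:steep}, $\gamma(a)\ge e^{-3/2}\gamma(\xi)$. Therefore
\begin{equation}\label{eq:pointwise}
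\frac{\gamma_s(\xi-c\mathcal J(u))\,\gamma(u)}{\gamma(\xi)}\ge e^{-6}\,\gamma_s(u-c\xi-c^2S)
\qquad\text{for all }u\text{ and all }(\xi',S)\in N .
\end{equation}
The centers $c\xi+c^2S$ form a connected set of diameter at least $c^2M\rho$. So there is a family of parallel hyperplanes, filling a slab of that width, each of which contains a center. On each hyperplane, apply \eqref{eq:pointwise} with a center that lies on it. The integral of $\gamma_s$ over a hyperplane through its center is $1/(\sqrt{2\pi}s)$. Thus
\[
\varphi_t(\xi)\ge\frac{e^{-6}c^2M\rho}{\sqrt{2\pi}\,s}\ge c_0M,\qquad c_0:=\frac{e^{-7}}{2\sqrt{2\pi}} .
\]
For all large $j$, the average of $\varphi_{i2^{-j}}(\xi)$ over $1\le i\le2^{j+1}\rho^2$ therefore exceeds $c_0M/3$. Apply \ref{F2} to $P_{2^{-j}}$ and $\varphi_{2^{-j}}$, and then Fatou's lemma in $j$. This proves the claim with $C_0=3/c_0$.
\end{proof}

\subsection{Rank-one probes}
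In this subsection and the next, we assume that $\dom h$ and $\dom f^*$ are bounded. For every matrix the solution set is then nonempty, convex and compact, and it has a closed graph as a function of the matrix.

We use two symmetries. The \emph{mirror problem} is obtained through the exchange
\[
(x,y,h,f^*,B)\mapsto(y,x,f^*,h,-B^\top).
\]
It exchanges $r_x$ with $r_y$ and condition (b) with (c), and it preserves (a).

Given a solution with $x^*,y^*\ne0$, the \emph{normalized problem} replaces $h$ and $f^*$ by
\[
\frac{h(\|x^*\|\,\cdot)}{\|x^*\|\|y^*\|}\qquad\text{and}\qquad\frac{f^*(\|y^*\|\,\cdot)}{\|x^*\|\|y^*\|}.
\]
For every matrix, points become $(x/\|x^*\|,y/\|y^*\|)$ and their residuals become $(r_x/\|y^*\|,r_y/\|x^*\|)$. Conditions (a)--(c) are preserved, and now $\|x^*\|=\|y^*\|=1$.

Let $\kappa_0=C_1g\log(2\Lambda)/(\sigma\delta)$, where $C_1$ is a large absolute constant. In particular, $\kappa_0\ge20g/\sigma$.

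\begin{definition}[Regular direction]\label{def:reg}
In the normalized problem, $\pi\in\R^m$ is a \emph{regular row direction} if $\ip{\pi}{y^*}=1$, $\|\pi\|\le20g$, and the following holds. For every $q\in\R^n$ with $0<\|q\|\le1/(g\kappa_0)$, there are $\tau\in[0,1]$ and a solution $(x',y')$ for the matrix $B+\tau\pi q^\top$ such that, with $\chi=\ip{\pi}{y'}-1$,
\begin{equation}\label{eq:probe}
|\chi|\le\tfrac12,\qquad\Big\|\frac{x'}{1+\chi}-x^*\Big\|\le\kappa_0\|q\|,\qquad\text{and either }\tau=1\text{ or }|\chi|=\tfrac12 .
\end{equation}
We call $(x',y')$ a \emph{row probe}. Regular column directions and column probes are the corresponding objects of the mirror problem.
\end{definition}

\begin{lemma}[Regular directions are plentiful]\label{lem:probes}
With probability at least $1-\delta$, the following holds for every solution with $x^*,y^*\ne0$ and $\|x^*\|/\|y^*\|\in[1/\Lambda,\Lambda]$. For every unit vector $v\in\R^m$ there is a regular row direction $\pi$ with $|\ip{\pi}{v}|\ge1/10$, and the same is true for columns.
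\end{lemma}

\begin{proof}
\emph{Step 1: the exceptional event.}
Let $p\sim\mathcal N(0,I_m)$ be independent of $G$. Put $\hat p=p/\|p\|$, $\xi=G^\top\hat p$ and $B_0=B-\sigma\hat p\xi^\top$. Conditionally on $p$ and $B_0$, the vector $\xi$ is standard Gaussian. Consider the triples $(\xi',x,y)$ such that $(x,y)$ is a solution of the unnormalized problem for $B_0+\sigma\hat p\xi'^\top$ and $\ip{y}{\hat p}>0$. By Lemma~\ref{lem:mono}, their image under
\begin{equation}\label{eq:map}
(\xi',x,y)\mapsto\Big(\xi',\,-\frac{x}{50\,g\,2^j\ip{y}{\hat p}}\Big)
\end{equation}
is monotone for every integer $j$.

Put $M=\sigma\kappa_0/(100g)$. Let $\mathcal E$ be the event that, for some $|j|\le\lceil\log_2\Lambda\rceil$, the image of some continuum of triples is $M$-steep at $\xi$. This event is Borel. Indeed, Hausdorff limits of continua are continua, so it is a countable union of closed sets obtained by bounding $\rho$, $\|p\|$ and $\ip{y}{\hat p}$ from below.

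Lemma~\ref{lem:steep} gives $\mathbb P(\mathcal E)\le3\log_2(2\Lambda)\,C_0/M$, which is at most $\delta/32$ if $C_1$ is large. By Markov's inequality, $\mathbb P(\mathcal E\mid G)\le1/8$ outside an event of probability $\delta/4$. We discard this event, its counterpart for the mirror problem, and the event $\|G\|>g$. Their total probability is at most $\delta$. Fix any remaining $G$. By symmetry it suffices to treat rows.

\emph{Step 2: choice of the direction.}
Fix a solution as in the statement, and choose $j$ with $\theta:=2^{-j}\|x^*\|/\|y^*\|\in(\frac12,1]$. From now on we use normalized coordinates. The conditions
\[
\tfrac1{10}\le\ip{p}{y^*}\le3,\qquad\|p\|\le2g,\qquad|\ip{p}{Gx^*}|\le3g,\qquad(G,p)\notin\mathcal E
\]
hold together with probability at least $0.458-\frac1{16}-0.003-\frac18>\frac14$ over $p$. On the other hand, $\mathbb P(|\ip{p}{v}|<0.3)<\frac14$. So some $p$ satisfies all four conditions and also $|\ip{p}{v}|\ge0.3$. The vector $\pi=p/\ip{p}{y^*}$ then satisfies
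\[
\ip{\pi}{y^*}=1,\qquad\|\pi\|\le20g,\qquad|\ip{\pi}{Gx^*}|\le30g,\qquad|\ip{\pi}{v}|\ge\tfrac1{10}.
\]

\emph{Step 3: regularity.}
Fix $q$ with $0<\|q\|\le1/(g\kappa_0)$. Let $\mathcal C$ be the set of $(\tau,x,y)$ such that $\tau\in[0,1]$ and $(x,y)$ is a solution for $B+\tau\pi q^\top$. This set is compact, and its fibers over $\tau$ are nonempty and convex. A partition of $\mathcal C$ into two nonempty compact sets would project to such a partition of $[0,1]$. Hence $\mathcal C$ is a continuum.

Write $\chi=\ip{\pi}{y}-1$ and $X=x/(1+\chi)$. Let $U\subset\mathcal C$ be the relatively open set where $|\chi|<\frac12$ and $\|X-x^*\|<\kappa_0\|q\|$. It contains $(0,z^*)$. If $U=\mathcal C$, any point with $\tau=1$ satisfies \eqref{eq:probe}. Otherwise, by \ref{F3}, the component $N$ of $\overline U$ that contains $(0,z^*)$ has a point where $|\chi|=\frac12$ or $\|X-x^*\|=\kappa_0\|q\|$. A point of the first kind satisfies \eqref{eq:probe}. It remains to exclude the second kind.

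The points of $N$ form a continuum of triples with $\xi'=\xi+\tau\|\pi\|q/\sigma$. The second component of \eqref{eq:map} is then $S=-\theta\|\pi\|X/(50g)$. Put $\rho=\|\pi\|\|q\|/\sigma$, so that $\rho\le20/(\sigma\kappa_0)\le1/g$. On $N$ we have $\|\xi'-\xi\|\le\rho$ and $\|X-x^*\|\le1/g$, and hence $\|S\|\le1$. Since $\|\xi\|\le g$,
\[
|\ip{\xi}{S}|\le\frac{|\ip{\pi}{Gx^*}|+\|\pi\|\,\|\xi\|\,\|X-x^*\|}{50g}\le1 .
\]
Between $(0,z^*)$ and a point of the second kind, $S$ would change by at least $\|\pi\|\kappa_0\|q\|/(100g)=M\rho$. This contradicts $(G,p)\notin\mathcal E$.
\end{proof}

\subsection{From probes to arbitrary residuals}
A row probe controls $x'$ only up to the scalar factor $1+\chi$, and it says little about $y'$. The following deterministic lemma overcomes both problems.

\begin{lemma}[Probes imply the error bound]\label{lem:det}
Suppose that the normalized problem satisfies the conclusion of Lemma~\ref{lem:probes} and one of the conditions \textup{(a)--(c)}. Let $0<s\le1/(200\kappa_0(g+\vartheta))$. If $r\in\A(x,y)$ and $\|r_x\|,\|r_y\|\le s/200$, then
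\[
\max\{\|x-x^*\|,\|y-y^*\|\}\le156\,\vartheta\kappa_0s .
\]
\end{lemma}

\begin{proof}
Put $\nu=\kappa_0s$, so that $\vartheta\nu\le1/200$.

\emph{Step 1: a duality identity.}
Define
\begin{align*}
H(u)&=h(x^*+u)-h(x^*)+\ip{B^\top y^*}{u}, & \Phi(u,\xi)&=H(u)+D^*(Bu+\xi),\\
D(w)&=f^*(y^*+w)-f^*(y^*)-\ip{Bx^*}{w}, & \Psi(w,\eta)&=D(w)+H^*(\eta-B^\top w).
\end{align*}
The functions $H,D,H^*,D^*$ are convex, nonnegative, and zero at the origin. The Fenchel--Young inequality gives
\begin{equation}\label{eq:FY}
\Phi(u,\xi)+\Psi(w,\eta)\ge\ip{u}{\eta}+\ip{w}{\xi}.
\end{equation}
If $r\in\A(x^*+u,y^*+w)$, then $r_x-B^\top w\in\partial H(u)$ and $r_y+Bu\in\partial D(w)$. So equality holds:
\begin{equation}\label{eq:id}
\Phi(u,r_y)+\Psi(w,r_x)=\ip{u}{r_x}+\ip{w}{r_y}.
\end{equation}

For each regular row direction $\pi$ and each $q$ with $\|q\|=s$, fix one probe $(x',y')=(x^*+u',y^*+w')$. Do the same for columns. With respect to the matrix $B$, a row probe has the residual
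\begin{equation}\label{eq:proberes}
r'_x=-\tau(1+\chi)q,\qquad r'_y=\tau\ip{q}{x'}\pi .
\end{equation}
By \eqref{eq:probe}, $u'=\chi x^*+e$ with $\|e\|\le\frac32\nu$, and $\|x'\|\le\frac94$. Since $\ip{w'}{\pi}=\chi$, the right-hand side of \eqref{eq:id} equals $\tau\ip{q}{\chi x'-(1+\chi)u'}=-\tau\ip{q}{e}$. Hence
\begin{equation}\label{eq:small}
\Phi(u',r'_y)+\Psi(w',r'_x)\le\tfrac32\nu s .
\end{equation}
By symmetry, \eqref{eq:small} holds for column probes as well.

\emph{Step 2: the scalar factor.}
We claim that $|\chi|\le10\vartheta\nu$ holds for all the fixed row probes or for all the fixed column probes.

Under (b), there is a vector $a$ with $\|a\|\le\vartheta$ and $\ip{a}{\cdot}=1$ on $\dom h$. Then $0=\ip{a}{u'}=\chi+\ip{a}{e}$, so all row probes satisfy the claim. Case (c) is symmetric.

Assume (a), and put $L=\|B\|+\sigma$. Take a row probe and a column probe, indexed by $1$ and $2$. Then $u_1=\chi_1x^*+e_1$ and $w_2=\chi_2y^*+e_2$, with $\|e_i\|\le\frac32\nu$. By Fenchel--Young and \eqref{eq:small},
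\begin{align*}
\ip{u_1}{r_{2,x}}-\ip{Bu_1}{w_2}&\le H(u_1)+H^*(r_{2,x}-B^\top w_2)\le3\nu s,\\
\ip{w_2}{r_{1,y}}+\ip{Bu_1}{w_2}&\le D(w_2)+D^*(Bu_1+r_{1,y})\le3\nu s .
\end{align*}
Since $\kappa_0\ge20g/\sigma$, both $s$ and $s\|\pi\|$ are at most $L\nu$. So \eqref{eq:proberes} and $\ip{\pi}{y^*}=1$ give
\[
|\ip{w_2}{r_{1,y}}|\le\tfrac94L\nu\big(|\chi_2|+\tfrac32\nu\big),
\quad\text{and symmetrically}\quad
|\ip{u_1}{r_{2,x}}|\le\tfrac94L\nu\big(|\chi_1|+\tfrac32\nu\big).
\]
It follows that $|\ip{Bu_1}{w_2}|\le L\nu\big(\frac94(|\chi_1|+|\chi_2|)+\frac{39}4\nu\big)$. On the other hand, expanding and using (a),
\[
|\ip{Bu_1}{w_2}|\ge\frac L\vartheta|\chi_1\chi_2|-L\nu\big(\tfrac32(|\chi_1|+|\chi_2|)+\tfrac94\nu\big).
\]
Together these give
\[
|\chi_1\chi_2|\le\vartheta\nu\big(\tfrac{15}4(|\chi_1|+|\chi_2|)+12\nu\big).
\]
If both $|\chi_i|$ exceeded $10\vartheta\nu$, division by $|\chi_1\chi_2|$ would give $1\le0.75+0.12$. So in every such pair at least one probe satisfies the bound, and the claim follows.

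The conclusion of the lemma is symmetric, so we may assume that the claim holds for rows. Then $|\chi|\le1/20$ for every fixed row probe. Consequently $\tau=1$ and $\|u'\|\le12\vartheta\nu$.

\emph{Step 3: two estimates for $\Phi$.}
Let $v\ne0$, and take a row probe with $q=-sv/\|v\|$. By \eqref{eq:FY}, \eqref{eq:proberes} and \eqref{eq:small},
\begin{equation}\label{eq:growth}
\Phi(v,0)\ge\ip{v}{r'_x}-\Psi(w',r'_x)\ge\tfrac s2\|v\|-\tfrac32\nu s .
\end{equation}
The resulting bound also holds for $v=0$. Next, the set
\[
\Xi=\big\{\xi:\ \Phi(u^\circ,\xi)\le\tfrac32\nu s\ \text{ for some }u^\circ\text{ with }\|u^\circ\|\le12\vartheta\nu\big\}
\]
is convex and contains $0$. The probes with $q=\pm sx^*$ show that it contains $\pm s\ip{x^*}{x'}\pi$, and $\ip{x^*}{x'}\ge\frac14$ for each of them. Thus $\pm s\pi/4\in\Xi$ for every regular $\pi$. By Lemma~\ref{lem:probes}, the support function of $\Xi$ is at least $s/40$ on the unit sphere. Therefore $\Xi$ contains the closed ball of radius $s/50$ about the origin.

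\emph{Step 4: conclusion.}
Write $(x,y)=(x^*+u,y^*+w)$ and $\omega=\max\{\|u\|,\|w\|\}$. By \eqref{eq:id}, both $\Phi(u,r_y)$ and $\Psi(w,r_x)$ are at most $s\omega/100$.

Take the vector $u^\circ$ associated with $-r_y\in\Xi$. By \eqref{eq:growth} and the convexity of $\Phi$,
\[
\tfrac s4\|u+u^\circ\|-\tfrac32\nu s\le\Phi\big(\tfrac12(u+u^\circ),0\big)\le\tfrac{s\omega}{200}+\tfrac34\nu s .
\]
Hence $\|u\|\le\omega/50+21\vartheta\nu$.

If $w\ne0$, take instead the vector $u^\circ$ associated with $\xi=sw/(50\|w\|)\in\Xi$. By \eqref{eq:FY},
\[
\tfrac s{50}\|w\|\le\Phi(u^\circ,\xi)+\Psi(w,r_x)-\ip{u^\circ}{r_x}\le\tfrac32\nu s+\tfrac{s\omega}{100}+\tfrac{12\vartheta\nu s}{200}.
\]
Hence $\|w\|\le\omega/2+78\vartheta\nu$. The two bounds give $\omega\le156\vartheta\nu$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
Put $\kappa=4\cdot10^4\kappa_0$. Suppose first that both domains are bounded. On the event of Lemma~\ref{lem:probes}, normalize the problem and apply Lemma~\ref{lem:det} with $s=200\beta$. If $\beta=0$, let $s\downarrow0$ instead. This gives \eqref{eq:eb}.

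In general, for an integer $i$, let $\mathcal B_i$ be the event that the assertion fails for some $z^*$ and $z$ of norm at most $i$. Add to $h$ and to $f^*$ the indicators of the balls of radius $i$ about the origin. If either function becomes improper, $\mathcal B_i$ is empty. Otherwise, subgradients at points of these balls remain subgradients, and conditions (a)--(c) are preserved. The bounded case therefore shows that $\mathcal B_i$ has outer probability at most $\delta$. The events $\mathcal B_i$ increase with $i$, so the same bound holds for their union.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We drop the index $j$ and put $d_i=v_i-v_{i-1}=i(x_i-\tilde x_i)$. The proximal step gives $a_i:=-B^\top y_i-\ell d_i\in\partial h(x_i)$. Hence
\[
ih(x_i)-(i-1)h(x_{i-1})-h(x)\le\ip{a_i}{v_i-x},
\]
where the second term is absent for $i=1$. Summing over $i$,
\begin{equation}\label{eq:primal}
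k\big(h(x_k)-h(x)\big)\le\sum_{i=1}^k\Big(\ip{B(x-v_i)}{y_i}-\frac\ell2\|d_i\|^2\Big)+\frac\ell2\big(\|x-\hat x\|^2-\|x-v_k\|^2\big).
\end{equation}
Let $\Theta_k(y)=k\ip{Bx_k}{y}-kf^*(y)-\frac\ell2\|y-\hat y\|^2$, with $\Theta_0(y)=-\frac\ell2\|y-\hat y\|^2$. The point $y_k$ maximizes the $\ell$-strongly concave function $\Theta_k-\ip{Bd_k}{\cdot}$. Using $\|B\|\le\ell$,
\[
\Theta_k(y)\le\Theta_k(y_k)+\ip{Bd_k}{y-y_k}-\frac\ell2\|y-y_k\|^2
\le\Theta_k(y_k)+\frac\ell2\|d_k\|^2-\frac\ell2\|y-y_k^+\|^2 .
\]
Also, $\Theta_k(y_k)\le\max\Theta_{k-1}+\ip{Bv_k}{y_k}-f^*(y_k)$. By induction,
\begin{equation}\label{eq:dual}
\Theta_k(y)\le\sum_{i=1}^k\Big(\ip{Bv_i}{y_i}-f^*(y_i)+\frac\ell2\|d_i\|^2\Big)-\frac\ell2\|y-y_k^+\|^2 .
\end{equation}
Add \eqref{eq:primal} and \eqref{eq:dual}, use $\sum_if^*(y_i)\ge kf^*(\bar y_k)$, and divide by $k$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Regression problems}
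The next result includes the model with uncorrelated Gaussian data used in \cite[Section 5.1]{RGM}. It needs no assumption on the solution.

\begin{corollary}\label{cor:reg}
Consider \eqref{eq:reg} with $\lambda>0$, $B=\bar B+\sigma G$ and $b=Bx^\natural+\varsigma\xi$. Here $x^\natural$ is fixed, $\varsigma>0$, and $\xi\sim\mathcal N(0,I_m)$ is independent of $G$. Almost surely, the solution is unique and Algorithm~\ref{alg} converges linearly.
\end{corollary}

\begin{proof}
A solution exists because the loss is finite and the objective is coercive. Write
\[
Bx-b=[B,\,-\sigma\xi]\,\tilde x,\qquad\tilde x=(x-x^\natural,\ \varsigma/\sigma).
\]
In the variable $\tilde x$, the problem has the form \eqref{eq:main} with $n+1$ columns, and the last coordinate is fixed by an indicator function. Hence $\tilde x^*\ne0$, and (b) holds with
\[
\vartheta=\big(1+\sigma^2\|x^*-x^\natural\|^2/\varsigma^2\big)^{1/2}.
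\]
If $Bx^*\ne b$, then $y^*$ has dual norm one, so $\|y^*\|\ge1$. Otherwise $x^*\ne0$, since $b\ne0$ almost surely, and then $\|B^\top y^*\|_\infty=\lambda$. In both cases $\|y^*\|\ge\min\{1,\lambda/\|B\|\}$, so the solution is admissible.

A residual of the original problem, with a zero appended to $r_x$, is a residual of the new one. Thus \eqref{eq:abs} holds for the original problem. This is the only consequence of Theorem~\ref{thm:eb} used in the proof of Theorem~\ref{thm:linear}.
\end{proof}

We also have $\|y^*\|\le\sqrt m$ and $\|x^*\|\le\|b\|_i/\lambda$. So $\vartheta$, the imbalance, and the inverse norms of $\tilde x^*$ and $y^*$ are all polynomially bounded in $m$, $\|B\|$, $\|b\|$, $\|x^\natural\|$, $\lambda^{\pm1}$ and $(\sigma/\varsigma)^{\pm1}$. The proof of the corollary applies to any pair of norms, with a different lower bound on $\|y^*\|$. In particular, it covers nuclear norm regularization.

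\subsection{Conic and semidefinite programming}
Consider $\min\{\ip{c}{x}:Bx=b,\ x\in\mathcal K\}$, where $b$, $c$ and the closed convex cone $\mathcal K$ are fixed and $B=\bar B+\sigma G$. At a primal-dual solution, complementarity gives $\ip{Bx^*}{y^*}=-\ip{c}{x^*}$. If the optimal value is nonzero, (a) holds with
\[
\vartheta=\frac{(\|B\|+\sigma)\|x^*\|\|y^*\|}{|\ip{c}{x^*}|}.
\]
Theorems~\ref{thm:eb} and~\ref{thm:linear} therefore apply to every such cone, including the semidefinite and exponential cones.

\subsection{Games and eigenvalue minimization}
For a matrix game on two simplices, (b) holds with $\vartheta=\sqrt n$. We may take $\Lambda=\sqrt{m+n}$, and $\|x^*\|,\|y^*\|\ge1/\Lambda$. Theorem~\ref{thm:linear} then gives a bound of the form $\operatorname{poly}(m,n,\ell/\sigma,1/\delta)\log(1/\varepsilon)$ for Algorithm~\ref{alg}, started from a pair of strategies with $\rho_0=\ell$. This is the type of guarantee obtained in \cite{AS}.

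The argument uses only that the strategies lie in the unit ball and in a hyperplane away from the origin. It therefore also covers games over positive semidefinite matrices of unit trace. Finally, for the objective $\lambda_{\max}(C_2+Bx)+h(x)$, with a fixed symmetric $N\times N$ matrix $C_2$ and a perturbed linear map $B$ into such matrices, condition (c) holds with $\vartheta=\sqrt N$. Every solution with $x^*\ne0$ is then admissible.

\end{document}
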